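# A Note on Tails and Moments of Independent Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two-sided tail estimate of Hitczenko and Montgomery-Smith for sums of independent symmetric, or nonnegative, random variables. The proof uses a single stopping time and gives explicit constants, with the same exponent in both bounds. We also derive Latała's lower bound for the $p$th moment of such sums ($p\ge2$ and $p\ge1$, respectively) from Hölder's inequality. The resulting constant $1/e$ is the best one independent of $p$.

## 1. Introduction

Latała (1997) showed that the $L_p$ norm of a sum of independent random variables $(X_k)$ is equivalent, up to absolute constants, to

$$|\!|\!|(X_k)|\!|\!|_p=\inf\Big\{\lambda>0:\ \prod_k\mathbb E|1+X_k/\lambda|^p\le e^p\Big\}, \tag{1.1}$$

if the summands are symmetric and $p\ge2$, or nonnegative and $p\ge1$. Hitczenko and Montgomery-Smith (1999, Theorem 2.1) passed from moments to tails. They bounded the tail of the sum from both sides using two quantities: the tail of the largest summand, and the exponent $p$ at which the $L_p$ norm of a truncated sum reaches twice the truncation level.

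The work in their theorem lies in the lower bound. They use Lévy's inequality and the contraction principle to reduce to the truncated sum, and then apply the Paley–Zygmund inequality. This requires a comparison of the $L_{2p}$ and $L_p$ norms, uniform in $p$, which they take from Hitczenko (1994). Later papers estimate the quantiles of the sum through truncated exponential moments; see Hitczenko and Montgomery-Smith (2001), which rests on an inequality of Klass and Nowicki (2000), and Klass and Nowicki (2007).

The proof in Section 2 quotes none of these results and compares no moments of different orders. It combines two classical ideas. One is Lévy's reflection. The other is the first passage decomposition behind Kolmogorov's converse inequality, whose $L_p$ form is known from de Acosta and Samur (1979); see also Hoffmann-Jørgensen (1974) and Kwapień and Woyczyński (1992, Chapter 1). Applying that converse inequality to the truncated sum would still leave Lévy's two inequalities and the contraction principle to be invoked. Our point is that one stopping time does all of this work: we stop as soon as the next summand, *taken with either sign*, could carry the sum out of $[-t,t]$.

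Hitczenko and Montgomery-Smith (1999, Theorem 3.1) also reproved Latała's estimate for nonnegative summands, by decoupling. In Section 3 we replace decoupling by Hölder's inequality. This covers the lower bound for symmetric summands too, and gives the optimal constant. The two sections are independent of each other.

We write $S_k=X_1+\dots+X_k$ with $S_0=0$, $S=\sum_kX_k$, and $X_n^*=\max_{k\le n}|X_k|$. As usual, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## 2. Tail estimates via one stopping time

Given $t>0$, put
$$s_k=\sum_{i\le k}X_iI(|X_i|\le t).$$
Let $p_t$ be the least $p\ge2$ with $\|s_n\|_p\ge2t$, and let $p_t=\infty$ if there is no such $p$. The definition makes sense because $s_n$ is bounded, so that $\|s_n\|_p$ is continuous in $p$.

The following gives the theorem of Hitczenko and Montgomery-Smith with the values $c=3/64$, $C=1$ and $\alpha=\delta=\log2$ for their constants.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent random variables, either all symmetric or all nonnegative, and let $t>0$. If $t\ge\frac12\|s_n\|_2$, then*
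$$\mathbb P(|S_n|>t)\ge\tfrac1{10}\big\{\mathbb P(X_n^*>t)+2^{-p_t}\big\} \tag{2.1}$$
*and*
$$\mathbb P(|S_n|>4t)\le\mathbb P(X_n^*>t)+2^{-p_t}. \tag{2.2}$$
*If $t\le\frac12\|s_n\|_2$, then $\mathbb P(|S_n|>t)\ge3/64$.*

**Proof.** Suppose that the variables are symmetric. Let
$$\tau=\min\{k\le n:\ |S_{k-1}|+|X_k|>t\},\qquad q=\mathbb P(\tau\le n),$$
where $\min\emptyset=\infty$. Clearly $\mathbb P(X_n^*>t)\le q$.

Changing the sign of any of the three blocks $(X_1,\dots,X_{k-1})$, $X_k$, $(X_{k+1},\dots,X_n)$ preserves both the joint law and the event $\{\tau=k\}$. On this event, at least two of the eight choices of signs produce a sum of absolute value $|S_{k-1}|+|X_k|+|S_n-S_k|>t$. Hence $\mathbb P(\tau=k,\ |S_n|>t)\ge\frac14\mathbb P(\tau=k)$, and summing over $k$ gives
$$\mathbb P(|S_n|>t)\ge q/4. \tag{2.3}$$

Before time $\tau$ nothing is truncated, and the partial sums lie in $[-t,t]$. Thus $|s_n|\le t$ on $\{\tau=\infty\}$, and $|s_n|\le2t+|s_n-s_k|$ on $\{\tau=k\}$. The variable $s_n-s_k$ is independent of $\{\tau=k\}$. It is the average of $s_n$ and $s_n-2s_k$, which have the same law, so $\|s_n-s_k\|_p\le\|s_n\|_p$. Therefore, for $1\le p<\infty$,
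$$\|s_n\|_p^p\le t^p+\sum_{k=1}^n\mathbb P(\tau=k)\,\mathbb E\big(2t+|s_n-s_k|\big)^p\le t^p+q\,\big(2t+\|s_n\|_p\big)^p .$$
If $p\ge2$ and $\|s_n\|_p\ge2t$, we divide by $\|s_n\|_p^p$ to get $1\le2^{-p}+2^pq$, and so
$$q\ge\tfrac34\,2^{-p}. \tag{2.4}$$

With $p=2$, (2.3) and (2.4) give the last assertion of the theorem. With $p=p_t$ (for which (2.4) is trivial if $p_t=\infty$) they give
$$\mathbb P(X_n^*>t)+2^{-p_t}\le\tfrac73\,q\le\tfrac{28}3\,\mathbb P(|S_n|>t),$$
which implies (2.1).

For (2.2) we keep the original argument. Since $S_n=s_n$ when $X_n^*\le t$, it suffices to show that $\mathbb P(|s_n|>4t)\le2^{-p_t}$. If $p_t=\infty$, then $|s_n|\le2t$ almost surely. Otherwise $\|s_n\|_2\le2t$ and continuity give $\|s_n\|_{p_t}=2t$, and Chebyshev's inequality applies.

Symmetry was used only for (2.3) and for $\|s_n-s_k\|_p\le\|s_n\|_p$. For nonnegative variables both are immediate, because $\{\tau\le n\}=\{S_n>t\}$ and $0\le s_n-s_k\le s_n$. ∎

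**Remark.** The theorem holds with the same constants for independent symmetric vectors in a separable Banach space with norm $|\cdot|$. In the definition of $\tau$, replace $|S_{k-1}|+|X_k|$ by $\max_\pm|S_{k-1}\pm X_k|$. Since $\max_\pm|u\pm v|\ge\max(|u|,|v|)$, we still have $\mathbb P(X_n^*>t)\le q$, and at least two of the eight choices of signs still produce a sum of norm greater than $t$. The rest of the proof is unchanged.

## 3. Latała's lower bound via Hölder's inequality

The moments that define $p_t$ are estimated from the laws of the summands by means of (1.1). We prove the lower estimate by testing $S$ against a power of $\prod_k(1+\theta X_k)$. This is in the spirit of Cramér's change of measure, with a power in place of the exponential. The upper bound in (3.1), and its one-line proof, are taken from Hitczenko and Montgomery-Smith (1999).

**Theorem 3.1.** *Let $(X_k)$ be a finite or infinite sequence of independent nonnegative random variables, and let $1\le p<\infty$. Then*
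$$e^{-1}|\!|\!|(X_k)|\!|\!|_p\le\|S\|_p\le(e^p-1)^{1/p}|\!|\!|(X_k)|\!|\!|_p. \tag{3.1}$$
*The first inequality also holds for finite sequences of independent symmetric random variables when $2\le p<\infty$. In neither case can $e^{-1}$ be replaced by a larger constant independent of $p$.*

**Proof.** In the nonnegative case, $\|S\|_p$ and (1.1) are the suprema of their values on initial segments. So we consider only finite sequences. We may assume that the $X_k$ are in $L_p$ and are not all zero, and then, by homogeneity, that $|\!|\!|(X_k)|\!|\!|_p=1$. Thus $\|\prod_k(1+X_k)\|_p=e$. For nonnegative variables $1+S^p\le\prod_k(1+X_k)^p$, which gives the second inequality.

For the first, let $h(x)=|x|^{p-1}\operatorname{sgn}x$, and for $0\le\theta\le1$ put
$$Z=\prod_k(1+\theta X_k),\qquad r_k=\frac{\mathbb E|1+\theta X_k|^p}{\mathbb E\,h(1+\theta X_k)}.$$
The denominators are positive; in the symmetric case this follows from $h(1+x)+h(1-x)>0$. Since $h$ is multiplicative,
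$$\prod_kr_k=\frac{\mathbb E|Z|^p}{\mathbb E\,h(Z)}\ge\|Z\|_p .$$
This product is continuous in $\theta$, equals $1$ at $\theta=0$, and is at least $e$ at $\theta=1$. Fix $\theta$ so that it equals $e$. By independence, $\mathbb E[(1+\theta X_k)h(Z)]=r_k\,\mathbb E\,h(Z)$. Hence
$$\theta\,\mathbb E[S\,h(Z)]=\mathbb E\,h(Z)\sum_k(r_k-1)\ge\mathbb E\,h(Z)\sum_k\log r_k=\mathbb E\,h(Z)=e^{-1}\|Z\|_p^p .$$
By Hölder's inequality the left side is at most $\|S\|_p\|Z\|_p^{p-1}$. As $\|Z\|_p\ge\mathbb EZ\ge1$, we conclude that $\|S\|_p\ge e^{-1}$.

To see that the constant is optimal, fix $0<\beta<1$, and choose $a>0$ so small that $e^{\beta a}<1+a$. Let $p$ be a large integer. Let $X_1,\dots,X_p$ be independent and identically distributed, either nonnegative or symmetric, with $|X_k|=a$ with probability $\rho$, and $X_k=0$ otherwise. The quantity $\mathbb E|1+X_1|^p$ equals $1$ at $\rho=0$ and is at least $\frac12\rho(1+a)^p$. So it equals $e$ for some $\rho\le2e(1+a)^{-p}$, and for this choice $|\!|\!|(X_k)|\!|\!|_p=1$. Using $ex\le e^x$, we get
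$$e\beta\|S\|_p\le\big\|e^{\beta\sum_k|X_k|}\big\|_p=\mathbb E\,e^{\beta p|X_1|}\le1+2e\Big(\frac{e^{\beta a}}{1+a}\Big)^p .$$
Letting $p\to\infty$ shows that a constant valid for all $p$ is at most $1/(e\beta)$. Now let $\beta\to1$. ∎

**Remark.** The constant $1/e\approx0.3679$ replaces Latała's $(e-1)/(2e^2)\approx0.116$, and the value of about $0.155$ that Hitczenko and Montgomery-Smith obtained for nonnegative summands. We do not claim that it is optimal for any fixed $p$.
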